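# Full wrench decomposition for rigid multi-arm grasps always exists but cannot be continuous

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the wrenches applied by $N\ge2$ manipulators, which grasp an object rigidly at distinct points, can be split into internal and motion-inducing parts. A split is called full if it obeys the known plausibility inequalities on each force and torque, and if those inequalities allow no further internal part to be taken from the remainder. Such remainders are exactly the Pareto-optimal load distributions, and exactly the limits of weighted pseudoinverse solutions. It is proved that every measurement has a full decomposition. However, every grasp admits a continuous measurement history along which no full decomposition is continuous, even if the history is known in advance. If one asks only that no internal force or torque exceed the measured one, a continuous rule with such a remainder exists if and only if $N=2$. If twice the measured value is allowed, a saturated pseudoinverse gives a continuous rule for every $N$. That rule does not use the center of mass. For a fixed measurement, it can be computed asymptotically over any strongly connected directed graph with seven numbers per message.

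## I. Introduction

When several manipulators hold one object, part of their effort moves it and the rest only stresses it. Cooperative controllers are designed to keep the second part, the internal wrench (IW), small. A wrist sensor, however, reports only the sum of the IW and the motion-inducing wrench (MW). Any statement about IW regulation therefore rests on a rule for separating the two.

Three things are naturally asked of such a rule. The IW should be a plausible part of what was measured. The MW should contain no leftover squeezing. Both should vary continuously, so that they can be used in feedback. The central question of this paper is whether these demands are compatible.

### A. Related Work

One line of work defines the MW through a pseudoinverse of the grasp matrix. Kumar and Waldron [2] used the Moore–Penrose inverse. Walker et al. [3] proposed a nonsqueezing inverse, which was contested in [4]. Erhart and Hirche [5] introduced a family parametrized by virtual masses and inertias, recently revised by Flight and Gosselin [6]. Verginis et al. [7] use the actual inertias of the robots as weights. These rules are explicit and continuous, but they can attribute an IW to a robot that applies no wrench at all.

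A second line starts from physical conditions on the two parts. Yoshikawa and Nagai [8] did this for fingertip grasps. Schmidts et al. [9] and Donner et al. [10] introduced inequalities that bound the parts by the measurement, and optimized subject to them. The premise of this approach is disputed in [6], which also records that the field has reached no consensus.

Ren and Hirche [1] draw on both lines in their distributed controller for mobile manipulators. They synthesize wrenches with a pseudoinverse, and their stability analysis bounds the IW through the inequalities of [10]. In [1, Sec. III-B] they name three difficulties: the definition of the IW is unsettled, a full decomposition is taken to be unavailable in general (following [9]), and extracting the IW appears to require a central unit. Their controller is built to avoid that computation.

### B. Contribution

This paper addresses these three difficulties for rigid grasps at distinct points.

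1. The two lines of work agree on when there is no squeezing. The distributions with no plausible internal part are exactly the limits of pseudoinverse solutions with scalar weights.
2. A full decomposition, in the sense of the plausibility inequalities, always exists. Moreover, every desired IW can be plausibly combined with every desired net wrench.
3. No full decomposition is continuous. Under the weaker demand that no internal force or torque exceed the measured one, all squeezing can be removed continuously for two arms and for no larger team. Memory and foreknowledge do not help.
4. If that bound is relaxed by a factor of two, there is a continuous rule for every team. It has a fully distributed implementation on strongly connected graphs.

## II. Problem Formulation

### A. Preliminaries

Robot $i\in\{1,\dots,N\}$ applies a force $f_i$ at the point $r_i$, together with a torque $\tau_i$. Positions are taken from an arbitrary common origin, which need not be the center of mass (COM). All norms are Euclidean.

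*Assumption 1:* $N\ge2$, the points $r_i$ are distinct, and the grasps are rigid, so that $f_i,\tau_i\in\mathbb R^3$ are unrestricted.

The measurements are stacked in $h\in\mathbb R^{6N}$. Its *channels* are $h_i=f_i$ and $h_{N+i}=\tau_i$. The net wrench is

$$
Gh=\sum_{k=1}^{2N}G_kh_k=\Big(\sum_i f_i,\ \sum_i (r_i\times f_i+\tau_i)\Big). \tag{1}
$$

### B. Internal parts and full decomposition

Following [9], [10], call $d$ an *internal part* of $h$ if $Gd=0$ and

$$
\|d_k\|^2\le h_k^Td_k\quad\text{for every channel }k. \tag{2}
$$

With $x=h-d$, this reads $x_k^Td_k\ge0$: the two parts do not oppose each other in any channel. It implies the case $c=1$ of the bound

$$
\|h_k-x_k\|\le c\,\|h_k\|\quad\text{for every channel }k. \tag{3}
$$

Call $h$ *squeeze-free* if its only internal part is zero, and let $\mathcal S$ be the set of squeeze-free vectors. A *full decomposition* is a sum $h=x+d$ in which $d$ is an internal part of $h$ and $x\in\mathcal S$. These notions do not depend on the origin or on the unit of length.

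*Remark 1:* In [1], [10], inequality (2) is also imposed on the torque that each force induces about the COM $o$. This amounts to adding the channels $h_{2N+i}=(r_i-o)\times f_i$, and it may enlarge $\mathcal S$. This variant is called the *extended model* below. Since $o$ is usually unknown, the $2N$-channel model is meant unless stated otherwise.

*Property 1:* In either model the following hold.

(a) $h\notin\mathcal S$ if and only if some nonzero $g\in\ker G$ has $h_k^Tg_k>0$ in every channel where $g_k\ne0$.

(b) $h\in\mathcal S$ if and only if $y=h$ is the only vector with $Gy=Gh$ and $\|y_k\|\le\|h_k\|$ for all $k$.

(c) $\mathcal S$ is a closed cone, and there is a constant $C$ with $\|x\|\le C\|Gx\|$ for all $x\in\mathcal S$.

The proof is in Appendix A. Part (b) is Pareto optimality: a distribution is squeeze-free when no channel can be relieved, at the same net wrench, without loading another.

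### C. Communication topology

Set $a_{ij}=1$ if robot $i$ receives from robot $j$, and $a_{ij}=0$ otherwise. The next assumption is used only for the distributed computation.

*Assumption 2:* The directed graph is fixed and strongly connected. Robot $i$ knows $r_i,f_i,\tau_i$ in a common frame, the time, and its out-degree $o_i=\sum_j a_{ji}$.

The objective is to find a rule $h\mapsto x$ with $Gx=Gh$ such that:

1. $h-x$ satisfies (2), or at least (3);
2. $x\in\mathcal S$;
3. $x$ varies continuously with $h$.

## III. Wrench Decomposition Schemes

Three schemes are constructed here. The first gives up continuity. The other two replace (2) by (3).

### A. Pseudoinverse with equilibrium weights

For positive weights $\lambda_k$ and a net wrench $w$, define

$$
x(\lambda,w)=\arg\min_{Gy=w}\ \sum_k\lambda_k\|y_k\|^2. \tag{4}
$$

The minimizer is unique and continuous in $\lambda$, and it is squeeze-free by Property 1(b). In the $2N$-channel model it is the weighted pseudoinverse solution $x_k=G_k^Tv/\lambda_k$, for a common twist $v\in\mathbb R^6$.

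The weights are now chosen according to the measurement. Put $x=x(\lambda,Gh)$, $d=h-x$ and $z_k(\lambda)=x_k^Td_k$. Channel $k$ violates (2) when $z_k<0$, and its weight should then rise. This leads to the equilibrium condition

$$
\lambda=\operatorname{proj}_{\Delta_\epsilon}\big(\lambda-z(\lambda)\big),\qquad
\Delta_\epsilon=\Big\{\lambda:\ \lambda_k\ge\epsilon,\ \sum_k\lambda_k=1\Big\}. \tag{5}
$$

The MW is any limit point of the resulting vectors $x$ as $\epsilon\to0$.

*Remark 2:* Fixed weights cannot work. Suppose a linear rule satisfies (3) for some finite $c$. For an input supported on one channel, its IW is an element of $\ker G$ supported on that channel, and so is zero. By linearity the rule then reports zero IW for every input.

### B. Dual-arm rule

Let $N=2$, and choose the unit of length so that $e=r_1-r_2$ has norm one. Write $F=f_1+f_2$ and $T=\tau_1+\tau_2$. If the MW forces are $p$ and $F-p$, the MW torques must add up to

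$$
\hat T(p)=T+e\times(f_1-p).
$$

The norm of $\hat T(p)$ is least on the line $\Lambda=f_1-e\times T+\mathbb Re$. Define in turn:

- $q$, the point of the segment $[0,F]$ nearest to $f_1$;
- $\bar q$, the point of $\Lambda$ nearest to $q$;
- $p$, the point of the segment $[q,\bar q]$ nearest to $f_1$.

With $s_+=\max(s,0)$, the rule is

$$
x=\big(p,\ F-p,\ \beta_1\hat T(p),\ \beta_2\hat T(p)\big),\qquad
\beta_i=\frac{(\tau_i^T\hat T(p))_+}{\sum_j(\tau_j^T\hat T(p))_+}. \tag{6}
$$

Both torques are set to zero if $\hat T(p)=0$. The idea of sharing in proportion to positive projections comes from the point-mass case in [10].

### C. Saturated pseudoinverse and distributed law

Fix positive constants $m_k$, and let

$$
J(y)=\sum_k\frac{\|y_k\|^2}{2m_k},\qquad
\mathcal B(h)=\{y:\ \|y_k\|\le\|h_k\|\text{ for all }k\}.
$$

The saturated pseudoinverse is

$$
x^*(h)=\arg\min\{J(y):\ y\in\mathcal B(h),\ Gy=Gh\}. \tag{7}
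$$

For a twist $v$, let $\sigma_k(v)$ be the projection of $m_kG_k^Tv$ onto the ball of radius $\|h_k\|$ about zero. Robot $i$ stores and broadcasts $\xi_i\in\mathbb R^6$ and $\pi_i\in\mathbb R$. Starting from $\pi_i(0)=1$ and any $\xi_i(0)$, it runs

$$
\begin{aligned}
\dot\pi_i&=\sum_j a_{ij}\pi_j-o_i\pi_i,\qquad v_i=\xi_i/\pi_i,\\
\dot\xi_i&=\sum_j a_{ij}\xi_j-o_i\xi_i+\frac1{1+t}\sum_{k\in\{i,N+i\}}G_k\big(h_k-\sigma_k(v_i)\big).
\end{aligned} \tag{8}
$$

*Remark 3:* Law (8) is a continuous-time form of the subgradient-push method [11], applied to the dual of (7). It uses neither $N$ nor any parameter of the object. Problem (7) need not have a strictly feasible point, so the convergence proof does not assume that a dual optimum exists.

## IV. Existence, Continuity and Convergence Analysis

Four theorems are given. The first shows that objectives 1 and 2 are always compatible.

**Theorem 1:** Under Assumption 1, the following hold in either model.

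(a) Every $h$ has a full decomposition.

(b) For every $w\in\mathbb R^6$ and $d\in\ker G$, there is $x\in\mathcal S$ with $Gx=w$ such that $d$ is an internal part of $x+d$.

(c) $\mathcal S$ is the closure of the set of solutions (4).

*Proof:* See Appendix B.

*Remark 4:* The proof adapts the excess-demand argument of equilibrium theory [12], with weights in place of prices as in [13]. Part (c) is a density statement of the kind introduced in [14]. Part (a) supplies the decomposition regarded as unavailable in [1], when a compensating part is understood through (2). No claim is made about stricter meanings of that term.

Objective 3 cannot be added, whatever the geometry.

**Theorem 2:** Under Assumption 1, there is a continuous piecewise linear history $h(t)$, on a compact interval, that has no full decomposition $h(t)=x(t)+d(t)$ with $x$ continuous. The same holds in the extended model, provided that the grasp points and the COM are not all collinear.

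*Proof:* See Appendix C.

One might suspect that (2) is simply too strict. The next theorem shows that weakening it to (3) with $c=1$ helps only for two arms.

**Theorem 3:** Let Assumption 1 hold.

(a) If $N=2$, rule (6) is continuous and satisfies $Gx=Gh$, $x\in\mathcal S$, and (3) with $c=1$.

(b) If $N\ge3$, there are $\eta>0$ and a continuous piecewise linear history $h(t)$ on a compact interval, both depending on the grasp, such that no continuous $x(t)$ satisfies

$$
Gx=Gh,\qquad \|h_k-x_k\|\le(1+\eta)\|h_k\|\ \text{ for all }k,\qquad \operatorname{dist}(x,\mathcal S)\le\eta \tag{9}
$$

at all times. This history involves three coplanar forces and no torques.

*Proof:* See Appendix D.

*Remark 5:* Theorems 2 and 3(b) each concern one fixed history. They therefore apply to observers, filters and offline algorithms as well as to static formulas. Part (a) shows that the threshold $N=3$ is exact. Rule (6) is not claimed to report zero IW on every squeeze-free input.

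*Remark 6:* The MW forces in [2], [5], [6] have the form $x_i=m_iG_i^Tv$ with scalar $m_i\ge0$. Along the history of Theorem 3(b), bound (3) forces the MW torques to vanish. Such an $x$ is squeeze-free, because an internal part $g$ vanishes in the zero channels of $x$ and satisfies

$$
\sum_{m_i>0}\|g_i\|^2/m_i\le v^TGg=0.
$$

Hence, for $N\ge3$, no choice of virtual masses and inertias, even a time-varying one, gives a continuous MW that always obeys (3) with $c=1$.

The last theorem describes what can be achieved for every team.

**Theorem 4:** Under Assumption 1, the following hold.

(a) The map $x^*$ is continuous, takes values in $\mathcal S$, and satisfies (3) with $c=2$.

(b) The vector $\tfrac12(h-x^*(h))$ is an internal part of $h$. It vanishes if and only if $h\in\mathcal S$.

(c) If Assumption 2 also holds and $h$ is fixed, law (8) gives $\sigma_k(v_i(t))\to x_k^*(h)$ for every $i$ and $k\in\{i,N+i\}$.

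*Proof:* See Appendix E.

*Remark 7:* Regulating the IW to zero remains a well-defined goal. For bounded $h(t)$, the continuous signal $h-x^*(h)$ tends to zero if and only if every choice of internal part does. One direction follows from (b). For the other, each limit point of $h(t)$ lies in $\mathcal S$, and (2) passes to limits.

## V. Validation Results

Two cases that can be checked by hand illustrate the theorems. No simulation is used.

### A. Two arms on a beam

Let the measured forces be $(3,-1)$ along the line joining the grasps, with no torques. The unique full decomposition has MW $(2,0)$ and IW $(1,-1)$, and rule (6) returns it. With equal weights, rule (7) returns the MW $(1,1)$ and the IW $(2,-2)$. So that rule can attain the factor two in Theorem 4(a).

### B. Three arms on a beam

In a plane, take $r_1=(0,1)$, $r_2=(-2,1)$ and $r_3=(2,1)$. Prescribe the internal forces

$$
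d_1=(0,-1),\qquad d_2=(-1,\tfrac12),\qquad d_3=(1,\tfrac12).
$$

Ask for the net force $(1,0)$ and a clockwise moment of $3$ about the origin. The torque-free solutions of Theorem 1(b) form three separate sets.

| Set | $x_1$ | $x_2$ | $x_3$ | Range |
|---|---|---|---|---|
| Robot 1 idle | $0$ | $(s,\frac12)$ | $(1-s,-\frac12)$ | $0\le s\le\frac14$ |
| All active | $(\frac12,0)$ | $(\frac14,\frac12)$ | $(\frac14,-\frac12)$ | one point |
| Robot 3 idle | $(1-s,-1)$ | $(s,1)$ | $0$ | $0\le s\le\frac12$ |

The history in Appendix D, with $\zeta=3$, passes through this net wrench. Its first half forces a continuous MW toward the first set, and its second half forces it toward the third.

## VI. Conclusion

For rigid grasps at distinct points, the plausibility inequalities, Pareto optimality and scalar-weighted pseudoinverses give the same notion of a squeeze-free distribution. Every measurement can be plausibly reduced to such a distribution, but the reduction cannot be continuous. From three arms on, any continuous rule that removes all squeezing must sometimes report more internal force than was measured. A factor of two suffices and can be achieved in a distributed way. The least possible factor for a given grasp with $N\ge3$ thus lies in $(1,2]$, and its value is left open.

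## Appendix

Two proofs use Gordan's theorem. Given finitely many linear functionals on a finite-dimensional space, either all are positive at some point, or a nontrivial nonnegative combination of them vanishes.

### A. Proof of Property 1

A nonzero internal part has the property in (a). Conversely, if $g$ has that property, a small positive multiple of $g$ satisfies (2).

For (b), put $y=h-2g$ and use

$$
\|y_k\|^2-\|h_k\|^2=4\big(\|g_k\|^2-h_k^Tg_k\big). \tag{A1}
$$

For fixed $g$, the condition in (a) is open in $h$ and invariant under positive scaling. So $\mathcal S$ is a closed cone. A nonzero element of $\ker G$ is its own internal part, so $\mathcal S\cap\ker G=\{0\}$. Thus $\|Gx\|$ has a positive minimum on the unit vectors of $\mathcal S$, which gives (c). ∎

### B. Proof of Theorem 1

For (a), set $w=Gh$ and $d(\lambda)=h-x(\lambda,w)$. For (b), set $d(\lambda)=d$. In both cases $d(\lambda)$ is continuous and lies in $\ker G$. Let $z_k(\lambda)=x_k(\lambda,w)^Td_k(\lambda)$. The optimality condition of (4), in the direction $d(\lambda)$, gives

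$$
\lambda^Tz(\lambda)=0.
$$

For each small $\epsilon>0$, Brouwer's theorem gives a solution $\lambda^\epsilon$ of (5). The projection inequality then yields

$$
\mu^Tz(\lambda^\epsilon)\ge(\lambda^\epsilon)^Tz(\lambda^\epsilon)=0\quad\text{for all }\mu\in\Delta_\epsilon. \tag{A2}
$$

By Property 1(c), the vectors $x(\lambda^\epsilon,w)$ are bounded. Along a sequence $\epsilon\to0$ they converge to some $x\in\mathcal S$ with $Gx=w$, and $d(\lambda^\epsilon)$ converges to some $d$. Letting $\mu$ tend to the $k$th vertex of the simplex in (A2) gives $x_k^Td_k\ge0$. This proves (a) and (b).

If $h\in\mathcal S$, the internal part found in (a) is zero, so $h$ is a limit of solutions (4). Conversely, such limits lie in the closed set $\mathcal S$. This proves (c). ∎

### C. Proof of Theorem 2

**Step 1: a three-dimensional family.** Take two robots and choose coordinates and the unit of length so that $r_1-r_2=e_3=(0,0,1)$. In the extended model, take a pair whose line misses the COM. The axes can then be chosen so that $r_i-o$ is a positive multiple of $b_i=(1,0,\epsilon_i)$ for $i=1,2$. In the $2N$-channel model, set $\epsilon_i=0$.

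Choose $s_0>2+\max_i|\epsilon_i|$ and $\gamma>0$ with $\gamma\max_i|\epsilon_i|<\frac12$. Put $s_1=s_0-\gamma$, $s_2=s_0+\gamma$ and $a_i=(1,s_i,s_i)$. For $p\in\mathbb R^3$, let $H(p)$ be the measurement

$$
f_1=p-a_1,\qquad f_2=a_2-p,\qquad \tau_1=-e_3\times p,
$$

with all other forces and torques zero.

All $H(p)$ have the same net wrench. Every vector with that net wrench and supported on these three channels is of this form. By (2), the MW of $H(p)$ is therefore $H(q)$ for some $q$. With $\delta=p-q$, the inequalities (2) become $c_k(q)^T\delta\ge0$, where

$$
c_1=q-a_1,\qquad c_2=q-a_2,\qquad c_3=q-(e_3^Tq)e_3.
$$

The extended model adds $c_{3+i}=\|b_i\|^2c_i-(b_i^Tc_i)b_i$ for $i=1,2$.

Let $p_0=(\frac12,\frac{s_0}2,s_0)$ and $n_0=(s_0,-1,1)$. At $q=p_0$,

$$
c_1+c_2+2c_3=0,\qquad c_1-c_2=2\gamma(0,1,1).
$$

So the first three inequalities hold exactly when $\delta\in\mathbb Rn_0$, and they are then equalities. By Property 1(a), $H(p_0)\in\mathcal S$. In the extended model, $b_i^Tc_i=-\frac12\pm\gamma\epsilon_i<0$ and $b_i^Tn_0>0$, so $c_{3+i}^Tn_0>0$.

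In either model, it follows that $H(p_0+tn_0)-H(p_0)$ is an internal part of $H(p_0+tn_0)$ for $t>0$. Hence

$$
H(p_0+tn_0)\notin\mathcal S\qquad(t>0). \tag{A3}
$$

**Step 2: full decompositions with $q$ near $p_0$.** Let $H(q)$ be the MW of a full decomposition of $H(p)$, with $\delta\ne0$. Suppose $q=(\rho,y,s)$ is close to $p_0$, so that in particular $0<\rho<1$, $s_1<s<s_2$ and $s>2$.

Since $H(q)\in\mathcal S$, no vector has a positive inner product with every $c_k(q)$. Gordan's theorem gives $\lambda\ge0$ with $\sum_k\lambda_k=1$ and $\sum_k\lambda_kc_k=0$. Therefore $\lambda_kc_k^T\delta=0$ for every $k$.

In the extended model, $n_0/\|n_0\|$ is the only unit vector that satisfies all five inequalities at $p_0$. By compactness, $\delta/\|\delta\|$ is close to it once $q$ is close enough to $p_0$. The last two inequalities are then strict, so $\lambda_4=\lambda_5=0$.

In either model, the three coordinates of $\sum_k\lambda_kc_k=0$ now give

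$$
\lambda_1+\lambda_2=\rho,\qquad y=\lambda_1s_1+\lambda_2s_2=\rho s.
$$

Thus $\lambda_1,\lambda_2,\lambda_3>0$, and $\delta$ is orthogonal to $c_1,c_2,c_3$. Consequently

$$
q=(\rho,\rho s,s),\qquad p=q+\theta(s,-1,1)\quad\text{for some }\theta\in\mathbb R.
$$

Now let $p=p_0+tn_0+(\xi,0,0)$. The last two coordinates give $\theta=s_0+t-s$ and $s(1+\rho)=\frac32s_0$. The first coordinate then gives

$$
\xi=(s-s_0)\big(t-\psi(s)\big),\qquad \psi(s)=s+\frac3{2s}. \tag{A4}
$$

The function $\psi$ is increasing for $s>2$, and $s=s_0$ implies $q=p_0$.

**Step 3: the history.** First let $t$ increase from $0$ to $t^*=\psi(s_0)$, with $\xi=0$. Then keep $t=t^*$ and let $\xi$ increase from $0$ to $1$. Suppose that a full decomposition has $q$ continuous along this history.

At the start $q=p_0$, because $H(p_0)\in\mathcal S$. Suppose $q=p_0$ at some $t_0<t^*$. For $t$ slightly larger than $t_0$, we have $\delta\ne0$ by (A3), and $t\ne\psi(s)$ by continuity. So (A4) forces $q=p_0$. Since the condition $q=p_0$ is also closed, it holds up to $t^*$.

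For small $\xi>0$, $q$ is still close to $p_0$ and $\delta\ne0$. Then (A4) gives

$$
\xi=-(s-s_0)\big(\psi(s)-\psi(s_0)\big)\le0,
$$

a contradiction. ∎

### D. Proof of Theorem 3

#### Part (a)

The points $q,\bar q,p$ depend continuously on $h$. The internal forces are $\pm(f_1-p)$, and

$$
\|f_1-p\|\le\|f_1-q\|\le\min(\|f_1\|,\|f_1-F\|)=\min(\|f_1\|,\|f_2\|).
$$

Write $\hat T=\hat T(p)=(e^TT)e+e\times(\bar q-p)$. Since $\bar q-p$ is orthogonal to $e$, the projection inequality for $p$ gives

$$
\hat T^T(T-\hat T)=(\bar q-p)^T(p-f_1)\ge0.
$$

So the denominator in (6) is at least $\|\hat T\|^2$. The rule is therefore well defined and satisfies $Gx=Gh$. Also $(\beta_i\hat T)^T(\tau_i-\beta_i\hat T)\ge0$, which gives (3) with $c=1$ for the torques. The torques are continuous where $\hat T\neq0$ and are bounded by $\|\hat T\|$, so they are continuous everywhere.

It remains to show that $x\in\mathcal S$. Write $q=sF$ and $p=\rho q+(1-\rho)\bar q$ with $s,\rho\in[0,1]$. If $\hat T=0$, take $\beta_1=\beta_2=\frac12$. Suppose first that $s,\rho,\beta_1\in(0,1)$, and use in (4) the weights

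$$
\lambda=\big(\rho(1-s),\ \rho s,\ (1-\rho)/\beta_1,\ (1-\rho)/\beta_2\big).
$$

For a given first force $p'$, the best torques are $\beta_i\hat T(p')$. Up to a constant, the remaining cost is

$$
\rho\|p'-q\|^2+(1-\rho)\operatorname{dist}(p',\Lambda)^2,
$$

which is least at $p'=p$. So $x$ is a solution of (4) and lies in $\mathcal S$. The boundary values of $s,\rho,\beta_1$ follow because $\mathcal S$ is closed.

#### Part (b)

The idea is to superpose a large fixed squeeze on a varying net wrench.

**Step 1: coordinates.** Take three robots and a plane containing their grasp points. Label the robots so that $r_2,r_3$ are a farthest pair among the three. After a choice of origin, axes and unit of length, and possibly exchanging 2 and 3,

$$
r_1=(-a,b),\qquad r_2=(-2,1),\qquad r_3=(2,1),\qquad 0\le a<2,\quad 1\le b<5.
$$

The upper bounds follow from $\|r_1-r_3\|\le4$ and $r_1\ne r_2$. Collinear points correspond to $b=1$.

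Let $E\subset\mathbb R^{6N}$ consist of the vectors whose only nonzero channels are in-plane forces of these three robots. Put

$$
u_1=(b,a),\qquad u_2=(1,2),\qquad u_3=(1,-2).
$$

The net force and clockwise moment of $y\in E$ are

$$
\Gamma y=\Big(\sum_k y_k,\ \sum_k u_k^Ty_k\Big)\in\mathbb R^3.
$$

Let $L:\mathbb R^3\to E$ be a linear right inverse of $\Gamma$. Define $d\in E$ by

$$
d_1=-r_1,\qquad d_2=\frac{2b+a}4\,r_2,\qquad d_3=\frac{2b-a}4\,r_3.
$$

Then $\sum_kd_k=0$ and $u_k^Td_k=0$ for each $k$, so $\Gamma d=0$. Any two of the $d_k$ are linearly independent. Define the closed cone

$$
\mathcal X=\{y\in E\cap\mathcal S:\ y_k^Td_k\ge0\text{ for }k=1,2,3\}.
$$

Call $y\in E$ *rotational* if $y_k=\nu_ku_k$ with all $\nu_k\ge0$ or all $\nu_k\le0$. This is a closed condition.

**Step 2: every $y\in\mathcal X$ with three nonzero forces is rotational.** By Property 1(a), no $g\in\ker\Gamma$ has $y_k^Tg_k>0$ for all three $k$. Gordan's theorem gives a nonzero $\lambda\ge0$ with $\sum_k\lambda_ky_k^Tg_k=0$ on $\ker\Gamma$. Equivalently,

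$$
\lambda_ky_k=p+\omega u_k\quad(k=1,2,3)
$$

for some $p\in\mathbb R^2$ and $\omega\in\mathbb R$. Taking $g=d$ shows that each nonnegative term $\lambda_ky_k^Td_k$ is zero. Thus $p^Td_k=0$ for all $k$, and $p=0$. Some $\lambda_ky_k$ is nonzero, so $\omega\ne0$. Hence every $\lambda_k$ is positive and $y_k=(\omega/\lambda_k)u_k$.

**Step 3: if $y\in\mathcal X$ and $\Gamma y$ is close enough to $D_l=(d_l,0)$, then $y_l\ne0$.** By Property 1(c) and compactness, it suffices to treat $\Gamma y=D_l$.

Suppose $y_l=0$, and let $j,k$ be the other two indices. If $y_j=0$, then $y_k=d_l$ and $u_k^Td_l=0$. This makes $d_l$ parallel to $d_k$, which is false. So $y_j\ne0$, and likewise $y_k\ne0$. Set

$$
g_j=y_j+d_j,\qquad g_k=y_k+d_k,\qquad g_l=0.
$$

Then $\Gamma g=0$, $y_j^Tg_j>0$ and $y_k^Tg_k>0$. This contradicts $y\in\mathcal S$.

**Step 4: a path of net wrenches.** Call $w\in\mathbb R^3$ an *$l$-junction* if $w=\Gamma y$ for some $y\in\mathcal X$ that has $y_l=0$ and either has a second zero force or is rotational. Step 6 will show that robot $l$ can change between idle and active only at an $l$-junction.

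For $\{j,k,l\}=\{1,2,3\}$, define the convex cone

$$
C_l=\{(\alpha d_j+\beta d_k,\,0):\ \alpha,\beta>0\}.
$$

It contains no junction of any kind. Indeed, a nonzero rotational vector has moment $\sum_i\nu_i\|u_i\|^2\ne0$. A single force $y_i$ in $\mathcal X$ with zero moment is a nonnegative multiple of $d_i$, and no force in $C_l$ has that form.

Fix $\zeta\in(b,5)$ and put

$$
U=(0,1,0),\qquad Z=(1,0,\zeta),\qquad W=(-1,0,0).
$$

Since $r_2+r_3=(0,2)$ and $br_2-r_1=(a-2b,0)$, we have $U\in C_1$ and $W\in C_3$.

*The segment $[U,Z]$ contains no 1-junction.* Its points are $(\theta,1-\theta,\theta\zeta)$ with $\theta\in[0,1]$. There are three cases.

- Only $y_2$ is nonzero. Then $y_2^Td_2\ge0$ gives $\theta\le\frac13$, while the moment gives $\theta(\zeta+1)=2$. This contradicts $\zeta<5$.
- Only $y_3$ is nonzero. The moment gives $\theta(3-\zeta)=2$, which contradicts $\zeta>1$.
- $y$ is rotational with $\nu_1=0$. Then $\theta=\nu_2+\nu_3$ and $\theta\zeta=5\theta$. So $\theta=0$ and $y=0$, which is impossible.

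*The segment $[Z,W]$ contains no 3-junction.* Its points are $(2\theta-1,0,\theta\zeta)$ with $\theta\in[0,1]$. A rotational $y$ with $\nu_3=0$ would satisfy $a\nu_1+2\nu_2=0$, and hence $\nu_2=0$. So only a single force $y_1$ or $y_2$ needs to be excluded. Its moment equation is $(2\theta-1)\kappa=\theta\zeta$, with $\kappa\in\{b,1\}$. But

$$
(2\theta-1)\kappa\le\theta\kappa\le\theta\zeta.
$$

The first inequality is strict unless $\theta=1$, and the second is strict unless $\theta=0$.

Now choose $w^0,w^1\in C_1$ close to $D_2,D_3$ respectively, and $w^5,w^6\in C_3$ close to $D_1,D_2$ respectively, so that Step 3 applies. Put $w^2=U$, $w^3=Z$ and $w^4=W$. Let $w(t)$, $t\in[0,6]$, interpolate linearly with $w(j)=w^j$. This path has:

- no junction of any kind on $[0,1]$ or on $[5,6]$;
- no 1-junction on $[1,3]$;
- no 3-junction on $[3,5]$.

**Step 5: passage to the limit.** Consider the histories

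$$
h^n(t)=nd+Lw(t),\qquad n=1,2,\dots
$$

If part (b) were false, each $h^n$ would admit a continuous $x^n$ satisfying (9) with $\eta=n^{-2}$.

The net wrench $Gh^n(t)$ does not depend on $n$. By (9) and Property 1(c), the $x^n(t)$ are bounded uniformly in $n$ and $t$. By (9), they vanish outside the three force channels. Squaring the middle condition in (9) gives

$$
2(x_k^n)^Th_k^n\ge-3n^{-2}\|h_k^n\|^2.
$$

The right side is bounded. So $(x_k^n)^Td_k\ge-C'/n$ for a constant $C'$ independent of $n$ and $t$.

Let $y$ be the limit of $x^n(t_n)$ along a subsequence on which $t_n\to t$. Then $y\in\mathcal S$, $Gy=GLw(t)$ and $y_k^Td_k\ge0$. Because this net wrench is planar, the components of the $y_k$ normal to the plane balance among themselves. They form an internal part of $y$, so they vanish. Therefore

$$
y\in\mathcal X,\qquad \Gamma y=w(t). \tag{A5}
$$

Pass to a subsequence on which $x^n(j)\to y^j$ for $j=0,\dots,6$.

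**Step 6: persistence.** Let $i<j$ be integers, and suppose the path has no $l$-junction on $[i,j]$. The claim is that $y^i_l=0$ if and only if $y^j_l=0$.

Suppose that exactly one of them is zero. For each small $\delta>0$ and all large $n$, continuity of $x^n$ gives $t_n\in[i,j]$ with $\|x^n_l(t_n)\|=\delta$. By (A5), there is $\tilde y^\delta\in\mathcal X$ with $\|\tilde y^\delta_l\|=\delta$ and $\Gamma\tilde y^\delta\in w([i,j])$. By Step 2, $\tilde y^\delta$ is rotational or has a zero force other than the $l$th. These vectors are bounded, and both alternatives are closed conditions. A limit point as $\delta\to0$ therefore exhibits an $l$-junction on $[i,j]$. This contradiction proves the claim.

**Step 7: contradiction.** Step 3 gives $y^0_2\ne0$ and $y^1_3\ne0$. Step 6 then gives $y^1_2\ne0$. The vector $y^1$ is nonzero and has zero moment, so it is not rotational. Step 2 forces $y^1_1=0$, and Step 6 gives $y^3_1=0$.

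In the same way, $y^6_2\ne0$ and $y^5_1\ne0$ give $y^5_2\ne0$. Hence $y^5_3=0$, and then $y^3_3=0$.

So $y^3_1=y^3_3=0$, which makes $Z$ a 3-junction. This contradicts Step 4. ∎

### E. Proof of Theorem 4

#### Parts (a) and (b)

The feasible set of (7) is compact and convex, and it contains $h$. So $x^*$ exists and is unique. If $Gy=Gh$ and $\|y_k\|\le\|x_k^*\|$ for all $k$, then $y$ is feasible and $J(y)\le J(x^*)$, so $y=x^*$. Thus $x^*\in\mathcal S$ by Property 1(b).

Bound (3) with $c=2$ follows from the triangle inequality. Part (b) follows from (A1) and Property 1(b).

For continuity, let $h^n\to h$, and let $x$ be a limit point of the bounded sequence $x^*(h^n)$. Then $x$ is feasible for $h$. Take any $y$ feasible for $h$ and any $\theta\in(0,1)$, and put

$$
y^n=h^n+\theta(y-h).
$$

If $y_k=h_k$, then $y_k^n=h_k^n$. If $y_k\ne h_k$, strict convexity of the ball gives $\|h_k+\theta(y_k-h_k)\|<\|h_k\|$. So $y^n$ is feasible for $h^n$ when $n$ is large. It follows that $J(x)\le J(h+\theta(y-h))$. Letting $\theta\to1$ shows that $x=x^*(h)$.

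#### Part (c)

**Step 1: duality.** Define

$$
\Phi(v)=\max_{y\in\mathcal B(h)}\big[v^TG(y-h)-J(y)\big].
$$

The maximizer is $\sigma(v)=(\sigma_k(v))_k$. The function splits as $\Phi=\sum_i\Phi_i$, where $\Phi_i$ collects the two channels of robot $i$. Each $\Phi_i$ is convex, with the bounded and Lipschitz gradient

$$
\nabla\Phi_i(v)=\sum_{k\in\{i,N+i\}}G_k\big(\sigma_k(v)-h_k\big).
$$

The bracket is continuous, affine in $v$ and concave in $y$, and $\mathcal B(h)$ is compact and convex. The minimax theorem [15] therefore allows the infimum over $v$ and the maximum over $y$ to be exchanged. This gives $\inf\Phi=-J(x^*)$. Comparing the maximizer $\sigma(v)$ with $y=x^*$, and using that $J$ is quadratic, yields

$$
J\big(\sigma(v)-x^*\big)\le\Phi(v)-\inf\Phi. \tag{A6}
$$

**Step 2: agreement.** Let $\mathcal L=\operatorname{diag}(o_i)-[a_{ij}]$. Its columns sum to zero. By strong connectivity, $-\mathcal L$ is Hurwitz on the zero-sum subspace. Also, $\pi(t)=e^{-\mathcal Lt}1_N$ is positive, has sum $N$, and converges to a positive vector. So the $\pi_i$ are bounded away from zero, and (8) has a global solution.

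Put $\alpha=1/(1+t)$ and $\bar v=\frac1N\sum_i\xi_i$. Then

$$
N\dot{\bar v}=-\alpha\sum_i\nabla\Phi_i(v_i).
$$

The errors $\xi_i-\pi_i\bar v$ sum to zero. They obey a linear system with matrix $-\mathcal L\otimes I_6$ and an input of size $O(\alpha)$. Hence $v_i-\bar v=O(\alpha)$.

**Step 3: convergence.** Since the gradients are bounded and Lipschitz,

$$
N\frac{d}{dt}\Phi(\bar v)=-\alpha\|\nabla\Phi(\bar v)\|^2+O(\alpha^2).
$$

The function $\Phi$ is bounded below and $\alpha^2$ is integrable. So $\Phi(\bar v(t))$ has a limit $\Phi_\infty$. For any fixed $u\in\mathbb R^6$, convexity gives

$$
\frac N2\frac{d}{dt}\|\bar v-u\|^2\le\alpha\big(\Phi(u)-\Phi(\bar v)\big)+O(\alpha^2).
$$

Since $\alpha$ is not integrable, $\Phi_\infty\le\Phi(u)$. As $u$ was arbitrary, $\Phi_\infty=\inf\Phi$. By (A6), $\sigma(\bar v)\to x^*$. The claim follows because $\sigma$ is Lipschitz and $v_i-\bar v\to0$. ∎
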